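# HOW MANY INEQUALITIES DOES A COVERING REFORMULATION NEED?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ball and Lin replace a multi-level covering constraint by one inequality for each minimal cutset, and identify the number of cutsets as a main obstacle to their method. We show that this number cannot be avoided by reformulations in the original variables. For every constraint with a fixed number d of stations, any system of valid inequalities with bounded integrality gap has at least a constant fraction as many members as there are minimal cutsets. The strength of the reformulation can be improved, however. The cutset inequalities have a worst-case gap linear in d, whereas the best gap that can always be reached at their size, up to a factor depending on d, is 2 − 1/d + O(1/d²). With three stations of at most M levels, gap 1+ε takes M^{Θ(1/ε)} inequalities in the worst case, for fixed ε. With one level per station, even gap 2^{o(d)} can take 2^{d−o(d)} inequalities.

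## 1. Introduction

The subject of this paper is the generalized covering integer program CV-IP of Ball and Lin [1], which models emergency vehicle location and the design of reliable systems. A customer who can be served by stations 1,…,d, where d ≥ 2, contributes the constraints

$$\sum_{j=1}^d\sum_{k=1}^{M_j} a_{jk}x_{jk}\ge r, \tag{1}$$

$$\sum_{k=1}^{M_j}x_{jk}\le 1\qquad (j=1,\dots,d). \tag{2}$$

The binary variable x_{jk} selects level k at station j. Level 0 means that the station is closed. We have r > 0 and 0 = a_{j0} < a_{j1} ≤ … ≤ a_{jM_j}.

A *plan* k = (k₁,…,k_d) gives a level for each station, and is *feasible* if it satisfies (1). We assume that the top plan ⊤ = (M₁,…,M_d) is feasible. Let B be the set of coordinatewise maximal infeasible plans. The minimal cutsets of [1] are the sets H(k) = {(j,h): h > k_j} for k ∈ B. The reformulation proposed there is

$$x(H(k)):=\sum_{(j,h)\in H(k)}x_{jh}\ge1\qquad(k\in B). \tag{3}$$

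For d = 2, Ball and Lin show that this system is small and integral. For larger d, there can be on the order of M^{d−1} cutsets, where M = max M_j. We ask whether a different choice of inequalities could be smaller or stronger.

A *fractional point* is a vector x ≥ 0 satisfying (2). Setting x_{j0} = 1 − Σ_{k≥1} x_{jk}, we view it as a probability distribution on the levels of each station. Given functions f_j of the level, write

$$f(k)=\sum_j f_j(k_j),\qquad f(x)=\sum_j\sum_{h\ge0} f_j(h)x_{jh}.$$

A *cost* w consists of nondecreasing functions w_j with w_j(0) = 0, and OPT(w) is the least cost of a feasible plan.

A *substitution* is a finite set of linear inequalities in x that hold for all feasible plans. It has *gap at most g* if OPT(w) ≤ g·w(x) for every cost w and every fractional point x satisfying it. By continuity, requiring positive costs as in [1] makes no difference. For g ≥ 1, let S(g) be the least size of a substitution with gap at most g. Nonnegativity and (2) are not counted.

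**Theorem 1.** For every constraint and every g ≥ 1, S(g) ≥ |B|/(dg+2)^{d−1}.

**Theorem 2.** For every constraint, S(2 − 1/(d+100)) ≤ d^{O(d)}|B|.

Thus, for fixed d and fixed g ≥ 2, we have S(g) = Θ(|B|) on every instance.

For comparison, the gap of (3) can be d/4 or more. Take M_j = a_{j1} = 1, r = ⌈d/2⌉ and unit costs. The point x_{j1} = 1/(d−r+1) satisfies (3) and costs at most 2.

The next theorem shows that the gap in Theorem 2 is nearly the best possible. The *uniform constraint* has a_{jk} = k and M_j = r = M. It describes a customer who needs M identical vehicles.

**Theorem 3.**

(a) Fix d ≥ 3 and g < 2 − 2/(2d−3). The uniform constraint has S(g) = Ω(M^{1/(d+1)}|B|).

(b) Fix an integer s ≥ 1. There are constraints with d = 3 and |B| = 2M−1 for which S(1 + 1/(4s)) = Ω(M^{s+1}).

Let g*(d) be the infimum of the gaps g for which S(g)/|B| is bounded over all constraints with d stations. For d ≥ 3, Theorems 2 and 3 give

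$$2-\frac{1}{d-3/2}\ \le\ g^*(d)\ \le\ 2-\frac1{d+100}.$$

Theorem 1 says little when there are many stations and few levels. Our last theorem treats that case.

**Theorem 4.** For every d ≥ 2 and g ≥ 1, some constraint with all M_j = 1 has

$$S(g)\ge 2^{\,d-O(\sqrt{d\log (dg)})}.$$

The closest earlier work concerns 0/1 knapsack problems. Carr, Fleischer, Leung and Phillips [4] proved that the knapsack cover inequalities have gap at most 2. Theorem 2 selects a family of these inequalities whose size is proportional to |B|, and sharpens the analysis.

On the negative side, Faenza and Sanità [7] showed that close approximation of some packing knapsack polytopes takes superpolynomially many inequalities in the original variables. A report of Dudycz and Moldenhauer [5], which we know only at second hand, gives an exponential lower bound for covering knapsacks with constant gap. These are worst-case bounds for a growing number of items, while Theorem 1 applies to each instance. Theorem 4 obtains the full rate 2^d, even for subexponential gaps.

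The restriction to the original variables, which is the setting of [1], is essential. With additional variables the uniform constraint has an exact shortest path formulation of size O(dM²). Similarly, 0/1 covering knapsacks have formulations of quasi-polynomial size and gap 2+ε [2].

Sections 2 through 5 prove the four theorems in order. Section 2 also extends Theorem 1 to a class of programs with many customers, including the bipartite case solved in [1].

## 2. A Lower Bound For Arbitrary Substitutions

We begin by putting inequalities in a normal form. Any valid inequality can be written as F(x) ≤ b. Replace F_j(h) by max_{h′≥h} F_j(h′). This strengthens the inequality. It remains valid because raising levels preserves feasibility. After subtracting constants and scaling, we may therefore assume that

$$F_j\text{ is nonincreasing},\qquad F_j(M_j)=0,\qquad b\in\{0,1\}.$$

All of our lower bounds use this form.

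Given γ > 0, we say that the inequality *catches* a point x if F(x) > (1+γ)b. An inequality that catches a mixture of plans catches one of those plans. A level h < M_j is a *jump* of station j if

$$F_j(h+1)\le b\quad\text{and}\quad F_j(h)-F_j(h+1)>\gamma b.$$

**Proposition 1.**

(i) Suppose that OPT(w) > 0 and g(w(x) + γw(⊤)) ≤ OPT(w). Then every substitution with gap at most g has an inequality that catches x.

(ii) In any one inequality, each station has at most 1 + 1/γ jumps.

(iii) If an inequality catches a plan k, and raising k_j by one makes k feasible, then k_j is a jump.

**Proof:** (i) The point (x + γ⊤)/(1+γ) costs less than OPT(w)/g, so it violates some inequality. Since F(⊤) = 0, that inequality catches x.

(ii) After its first jump, F_j lies between 0 and b. Each further jump lowers it by more than γb.

(iii) Raising k_j takes F from above (1+γ)b to at most b, and all terms of F are nonnegative. ||

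**Proof of Theorem 1:** Set γ = 1/(dg). For k ∈ B, let w be the indicator of H(k). Then w(k) = 0, w(⊤) ≤ d and OPT(w) ≥ 1, so some inequality catches k.

By maximality, each k_j is either M_j or a jump of that inequality. This leaves at most dg+2 values for each coordinate. A member of B is determined by its first d−1 coordinates. Hence one inequality catches at most (dg+2)^{d−1} members of B. ||

We next recall the knapsack cover inequalities [4] in multi-level form. For α ∈ ℝ^d with L = r − Σα_j > 0, put

$$\phi^\alpha_j(h)=\min\{1,(a_{jh}-\alpha_j)^+/L\}.$$

Every feasible plan has Σ_j (a_{jk_j} − α_j)^+ ≥ L. The following inequality is therefore valid:

$$\phi^\alpha(x)\ge1. \tag{4}$$

**Example 1.** The exponent of g in Theorem 1 cannot be lowered. For the uniform constraint, B consists of the plans with sum M−1, so |B| = Θ(M^{d−1}) for fixed d.

Given an integer t ≥ 1, impose (4) for every α ≥ 0 whose coordinates are multiples of t and for which 0 < L ≤ dt. This takes at most d(M/t+1)^{d−1} inequalities. Rounding k ∈ B down to multiples of t gives such an α, and

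$$1\le\phi^\alpha(x)\le (L-1)/L+x(H(k)).$$

Thus x(H(k)) ≥ 1/(dt) for all k ∈ B.

At each station, choose the highest level that x reaches or exceeds with probability at least 1/(d²t). The resulting plan costs at most d²t·w(x). It is feasible, since any k ∈ B above it would have x(H(k)) < 1/(dt). Consequently S(g) = Θ((M/g)^{d−1}) for fixed d and d² ≤ g ≤ M.

The definitions and Proposition 1 apply unchanged to a whole feasible instance of CV-IP, where a plan must satisfy every customer. A substitution may then combine information from different customers. Let B₂ be the set of maximal infeasible plans with at least two stations below their top level. This omits at most one maximal infeasible plan per station.

**Proposition 2.** Suppose that the stations of a feasible CV-IP can be divided into q classes so that no customer can be served by two stations of one class. Then S(g) ≥ |B₂|/(qg+1)^q.

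**Proof:** A plan k ∈ B₂ fails some customer. By maximality, only stations of that customer are below their top level, so there is at most one such station per class. With γ = 1/(qg), the proof of Theorem 1 gives an inequality that catches k and has a jump at each of these coordinates.

Let l_j be the lowest level of station j in any feasible plan. We have k ≥ l, because k can be made feasible by raising either of two coordinates.

The plan with one class at the levels l_j and all other stations at the top is feasible. So the values F_j(l_j) sum to at most b over a class. The class therefore has at most 1/γ jumps (j,h) with h ≥ l_j. It follows that one inequality catches at most (qg+1)^q members of B₂. ||

Taking q = 2 shows that the linear program behind Theorem 1 of [1] has nearly minimum size. Once redundant cutsets are deleted and forced levels are set aside, it is within a constant factor of the smallest substitution with any fixed gap.

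## 3. A Stronger Substitution For Multi-Cover Constraints

The proof of Theorem 2 has two parts. We first select a small family of inequalities (4), and then show how to round a point that satisfies them. The selection uses the farthest-first ordering of Gonzalez [8] to count distance scales, in the spirit of well-separated pair decompositions [3].

**Proposition 3.** Let 0 < η < 1. There is a substitution of size at most (20d/η+2)^d|B| with the following property. For every fractional point x satisfying it and every infeasible plan k⁰, there are functions φ_j with values in [0,1] such that

1. φ_j(h) = 0 for h ≤ k⁰_j;
2. φ(x) ≥ 1−η;
3. every plan k ≥ k⁰ with φ(k) ≥ 1 is feasible.

**Proof:** Represent each k ∈ B by the point (a_{1k₁},…,a_{dk_d}), and measure distances in the maximum norm. Order these points as p₁, p₂, … so that each p_i with i ≥ 2 is farthest from the set of its predecessors. Call this distance Δ_i, and put Δ₁ = ∞. The Δ_i are nonincreasing.

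Impose (4) at every p_i. For i ≥ 2, also take the grid through p_i with mesh ηΔ_i/(2d). Impose (4) at every grid point that lies within distance 5Δ_i of p_i and has L > 0. The size bound follows.

Given k⁰, let P be the set of points representing members of B above k⁰. Let α be their coordinatewise minimum, and take φ = φ^α. Property 1 is immediate.

If k ≥ k⁰ is infeasible, then k lies below some k′ ∈ B represented in P. Hence

$$\sum_j(a_{jk_j}-\alpha_j)^+\le\sum_j(a_{jk'_j}-\alpha_j)<L,$$

which proves property 3.

If P is a single point, then (4) was imposed at α and property 2 holds. Otherwise let D be the diameter of P. Every point of P is at least α and has coordinate sum below r, so 0 < D < L.

Each point of P is within D/3 of some p_i with Δ_i > D/3. Two points at distance D have different such representatives, at most 5D/3 apart. The later representative p_i therefore satisfies

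$$D/3<\Delta_i\le 5D/3,\qquad \|p_i-\alpha\|\le 4D/3<4\Delta_i.$$

Round α up to a point α′ of the grid through p_i. Then α′ is within 5Δ_i of p_i, and

$$L':=r-\sum_j\alpha'_j\ \ge\ L-\eta\Delta_i/2\ \ge\ (1-\eta)L.$$

So (4) was imposed at α′. Since Lφ^α ≥ L′φ^{α′} term by term, we obtain φ^α(x) ≥ L′/L ≥ 1−η. ||

The rounding step concerns step functions only. Let c₁,…,c_d be nonnegative, nonincreasing, right-continuous step functions on [0,1). Their *mass* is m(c) = Σ_j ∫c_j.

A *window system* consists of intervals [u_j, u_j+ℓ), where u_j ≥ 0 and ℓ = 1 − Σu_j > 0. A *coupling* is a random vector U in which each U_j is uniform on its window. Its *load* is Σ_j c_j(U_j). Let v(c) be the infimum, over all window systems and couplings, of the largest load that occurs with positive probability.

Similar quantile windows appear in risk aggregation [6], as does the exchange argument used below [11].

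**Proposition 4.** v(c) ≤ (2−δ)m(c), where δ = 1/(d+99).

**Proof:** We use two rules.

- Suppose that c′ arises by restricting c to a window system and rescaling the windows to [0,1). Then v(c) ≤ v(c′), because a window system inside another is again a window system.
- Lowering one function by at most b lowers v by at most b.

Any joint distribution of values with the correct marginals comes from a coupling with ℓ = 1. We shall choose distributions that minimize the expected squared load. Suppose that two outcomes y and y′ satisfy

$$0<y_j-y'_j<\operatorname{load}(y)-\operatorname{load}(y'). \tag{5}$$

Then exchanging their jth coordinates, on a small amount of probability, preserves the marginals and lowers this expectation.

*A first bound.* We show that v(c) ≤ 2m(c). The case m(c) = 0 is trivial, so scale to m(c) = 1. Let u_j be the measure of {c_j > 1}. Then Σu_j < 1. On the resulting windows, all values are at most 1, and the rescaled mass is at most (1−Σu_j)/ℓ = 1. Call this operation *trimming*.

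In a minimizing distribution for the trimmed functions, (5) cannot occur, so any two loads differ by at most 1. Some load is at most 1. Hence all loads are at most 2.

*Reductions.* For the sharper bound, use induction on the total number of positive values taken by the individual functions. Again scale to m(c) = 1.

If some value exceeds 1, trim and apply induction. If some c_j is positive on a set of measure at least 0.6, let b be its least positive value and replace it by (c_j−b)^+. Induction gives

$$v(c)\le b+(2-\delta)(1-0.6b)\le2-\delta.$$

We may thus assume that all values are at most 1, and that each c_j is positive on a set of measure less than 0.6.

Call a value *big* if it exceeds 1−3δ. Let β_j be the measure of the set on which c_j is big. Note that δ < 0.01.

*Case 1: Σβ_j < 1.* There are joint distributions in which no outcome has two big coordinates. Among these, minimize the expected squared load. Suppose that some outcome y has load above 2−δ. Its non-big coordinates then sum to more than 1−δ.

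Call an outcome *light* if its load is at most 1+2δ. A light outcome y′ has y′_j ≥ y_j whenever y_j is not big. Otherwise (5) would hold, and the exchange would move no big value.

In particular, every light outcome has load above 1−δ. Since the mean load is 1, the light outcomes have probability at least 2/3. Some c_j is therefore positive with probability at least 2/3, a contradiction.

*Case 2: Σβ_j = 1+e with e ≥ 0.* From (1+e)(1−3δ) ≤ 1 we get e ≤ 4δ. Choose 0 ≤ t_j ≤ β_j with Σt_j = 1, and put

$$\mu=\sum_j\int_{t_j}^1c_j=\sum_j\int_0^{t_j}(1-c_j)\le3\delta.$$

Let t_i ≥ 1/d be the largest t_j. Take u_i = 0 and u_j = t_j for j ≠ i, so that ℓ = t_i. On these windows c_i ≤ 1, and the other functions have rescaled mass at most μ/t_i. The two rules and the first bound give v(c) ≤ 1 + 2μ/t_i.

We are therefore done unless μ > (1−δ)t_i/2. In that event t_i < 7δ, so every β_j is less than 11δ. Moreover,

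$$\mu>\frac{1-\delta}{2d}=\frac\delta2+\frac{49\delta}{d}>\frac\delta2+49\delta^2.$$

Call a big value *pairable* if it is at most 1−δ/2. If the pairable values have total measure π, then μ ≤ δ/2 + 3δπ. Hence π > 16δ.

Lay the pairable portions end to end, station by station. For 0 ≤ z < e, pair position z with position z+11δ. Paired positions belong to different stations. The pairs have measure e, and the unpaired big values have measure 1−e. Together they fill a probability space, on which the partial load lies between 1−3δ and 2−δ.

It remains to place the other positive values. Take them in decreasing order. Assign each to an event of the required probability on which its station has no value yet and the partial load is at most 1.4.

Such an event exists. The partial load is everywhere at least 1−3δ and has mean at most 1, so it exceeds 1.4 with probability at most 3δ/0.4 < 0.1. The station needs total probability less than 0.6.

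While values above 1/2 are being placed, a partial load of at most 1.4 consists of a single big value. The new load is then at most 2−3δ. For smaller values the new load is at most 1.9. Giving all unassigned coordinates the value 0 completes the coupling. ||

**Proof of Theorem 2:** Use Proposition 3 with η = 1/(2(d+100)²). Let x satisfy the substitution and let w be a cost. Let κ_j be the nonincreasing, right-continuous function on [0,1) that equals h on an interval of length x_{jh}. Put

$$c_j(u)=w_j\big(\kappa_j((1-\eta)u)\big).$$

Then m(c) ≤ w(x)/(1−η).

Consider any window system and coupling U. The random plan with K_j = κ_j((1−η)U_j) has cost equal to the load. We claim that K is feasible with positive probability.

Let k⁰_j be the lowest level that K_j takes with positive probability. The claim is clear if k⁰ is feasible. Otherwise take φ from Proposition 3. The function φ_j is at most 1 before the jth window and vanishes after it, so

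$$1-\eta\le\phi(x)\le(1-\eta)\Big(\sum_ju_j+\ell\,\mathbb E\,\phi(K)\Big).$$

Thus Eφ(K) ≥ 1, and property 3 proves the claim.

It follows that OPT(w) ≤ v(c). By Proposition 4, the gap is at most

$$\frac{2-1/(d+99)}{1-\eta}\le2-\frac1{d+100}.\qquad ||$$

## 4. Substitutions With Smaller Gaps

For each part of Theorem 3 we construct many cheap fractional points, and show that one inequality catches few of them. Part (a) uses two scales of levels that just fail to meet the demand. The costs in part (b) resemble mixing inequalities [9].

**Proof of Theorem 3(a):** Let M be large and R = ⌊M^{1/(d+1)}⌋. Consider all choices of integers

$$0\le\alpha_j\le M/(2d),\qquad 1\le s\le R.$$

There are Θ(M^dR) choices. For each, put L = M − Σα_j and t = L−1−s. Then t > 2s.

Call h−α_j the *increment* of level h at station j. Let w_j(h) count how many of the numbers 0, s, t, t+s this increment exceeds. A plan of cost at most 3 has total increment at most max(3s, t+s) = L−1. Hence OPT(w) ≥ 4. Also w(⊤) ≤ 4d.

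Define x by giving each station increment t with probability 1/d, increment s with probability 1/(d(d−2)), and increment 0 otherwise. Then w(x) = 2 + 1/(d−2), and the hypothesis on g says that g·w(x) < 4. By Proposition 1(i), there is a γ > 0, depending only on d and g, for which each of these points is caught.

Fix an inequality. Every level occurs in a feasible plan, so F_j ≤ b everywhere, and we may assume b = 1. We show that the inequality catches x for only O(M) choices of (α,s).

First consider choices for which

$$F_j(\alpha_j)-F_j(\alpha_j+R+1)>\gamma\quad\text{for every }j.$$

Summed over α_j, these differences total at most R+1. So each α_j has at most (R+1)/γ possible values. There are O(R^{d+1}) = O(M) choices of this kind.

Now suppose that x is caught and that F_i(α_i) − F_i(α_i+R+1) ≤ γ for some i. Fix j ≠ i. We represent x as a mixture of plans. Choose a station J uniformly and give it increment t. Then proceed as follows.

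- If J ≠ i, give station i increment s with probability 1/((d−1)(d−2)).
- If J = i, give increment s to a uniformly chosen station outside {i,j}. Independently, give station j increment s with probability 1/(d−2).

All other increments are 0. The marginals are those of x.

A plan with J ≠ i becomes feasible when station i is raised to α_i+R+1. It therefore has F ≤ 1+γ and is not caught.

So a plan with J = i is caught. That plan is infeasible, which means that station j has increment 0 and the plan is exactly one unit short. By Proposition 1(iii), α_j is a jump of station j, and α_i+t is a jump of station i.

This holds for every j ≠ i. Hence there are only O(1) possibilities for i, for the α_j with j ≠ i, and for

$$\alpha_i+t=M-1-s-\sum_{j\ne i}\alpha_j.$$

These data determine s. Only α_i remains free, which again gives O(M) choices.

The substitution therefore has Ω(M^{d−1}R) = Ω(M^{1/(d+1)}|B|) inequalities. ||

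**Proof of Theorem 3(b):** Take M₁ = M₂ = r = M, M₃ = 1 and a_{jk} = k. Then B consists of the 2M−1 plans with sum M−1. For each set T ⊆ {0,…,M−1} of size 2s, define

$$w_1(h)=|\{\theta\in T:\theta<h\}|,\qquad w_2(h)=|\{\theta\in T:\theta\ge M-h\}|,\qquad w_3(h)=h.$$

An element of T counted by neither w₁(k₁) nor w₂(k₂) lies in [k₁, M−k₂). A feasible plan has at most k₃ such elements. Hence OPT(w) ≥ 2s.

Let x be the mixture of the plans (θ, M−1−θ, z), with θ uniform in T and z uniform in {0,1}. Then w(x) = 2s − 1/2 and w(⊤) = 4s+1. Since (1+1/(4s))w(x) < 2s, some inequality catches x, for a γ depending only on s.

Take any s-element subset T′ of T. We obtain the same point x by setting z = 0 exactly when θ ∈ T′. The plans with z = 1 are feasible, so a plan with θ ∈ T′ is caught. This θ is a jump of station 1.

Since T′ was arbitrary, T contains at least s+1 jumps. One inequality has O(1) jumps, so it accounts for O(M^{s−1}) of the Θ(M^{2s}) sets T. ||

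The order of the exponent in part (b) is correct, by a standard rounding of coefficients (compare [7]). For an integer N > d, take all valid inequalities f(x) ≥ N−d in which each f_j is nondecreasing, vanishes at 0, and has values in {0,…,N}. There are at most (M+1)^{dN} of them.

When OPT(w) > 0, they include the one with f_j = ⌊N·min(1, w_j/OPT(w))⌋. Their gap is therefore at most N/(N−d). For d = 3 and fixed 0 < ε ≤ 1/4, the worst case of S(1+ε) is thus M^{Θ(1/ε)}.

## 5. Substitutions For Many Stations

We now take M_j = 1, so that plans are 0/1 vectors, and write a_j for a_{j1}. The idea is to choose weights so that no inequality can catch many plans that miss the demand by one unit. The argument is a higher-dimensional version of the isolation lemma [10].

**Proof of Theorem 4:** Put γ = 1/(dg) and Q = ⌈d²g⌉. For n ∈ {0,…,Q+1}^d, define

$$K_n=\Big\{k\in\{0,1\}^d:\sum_{j:\,k_j=0}n_j>Q\Big\}.$$

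There are at most (Q+2)^d such sets, and they do not depend on the constraint.

We first show that the plans caught by a valid inequality lie in some K_n that contains only infeasible plans. If b = 0, take n_j = Q+1 when F_j(0) > 0, and n_j = 0 otherwise. If b = 1, take n_j = min(Q+1, ⌊QF_j(0)⌋). In both cases every member of K_n violates the inequality. For a caught plan, either some term of the sum equals Q+1, or the sum exceeds Q(1+γ) − d ≥ Q. So every caught plan is in K_n.

Next let t = ⌈√(d log₂(Q+2))⌉ and W = 2^{t+1}d. Choose the a_j independently and uniformly from {1,…,W}. Fix a nonempty K_n, and let K* be the set of its members of maximum weight. We claim that

$$\Pr[\,|K^*|\ge2^t\,]\le(d/W)^t. \tag{6}$$

A set of 0/1 vectors of affine dimension e has at most 2^e members. So if |K*| ≥ 2^t, then K* has a full-dimensional projection onto some set J of t coordinates.

Fix J and the weights outside J. The projection of K* is then the set of maximizers of a_J·y + h(y), for a fixed function h on a subset of {0,1}^J. If distinct vectors a_J and a′_J have maximizer sets Y and Y′, then

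$$(a_J-a'_J)\cdot y\ \ge\ (a_J-a'_J)\cdot y'\qquad(y\in Y,\ y'\in Y').$$

The convex hulls of Y and Y′ therefore have disjoint interiors. A full-dimensional hull has volume at least 1/t! and lies in the unit cube. Hence at most t! vectors a_J give a full-dimensional projection. Summing over J proves (6).

Since (Q+2)^d(d/W)^t ≤ 2^{t²−t(t+1)} < 1, we can fix weights for which |K*| < 2^t for every nonempty K_n.

The 2^d−1 plans other than ⊤ take at most dW different weights. Choose r so that at least (2^d−1)/(dW) of them have weight r−1. These plans belong to B. By the proof of Theorem 1, each is caught by some inequality of any substitution with gap at most g.

The plans of weight r−1 caught by one inequality are maximizers in its set K_n, because that set contains only infeasible plans. There are thus fewer than 2^t of them, and

$$S(g)\ge\frac{2^d-1}{2d^2\,4^t}=2^{\,d-O(\sqrt{d\log(dg)})}.\qquad ||$$

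We have not determined g*(d) exactly for any d ≥ 3, and the factor d^{O(d)} in Theorem 2 is too large for direct computational use. For fixed d, the lower bounds show that a linear program with bounded gap and substantially fewer inequalities than the cutset system must either use additional variables or choose its inequalities after seeing the costs.
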